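\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath,booktabs}

\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\MW}{MW}
\DeclareMathOperator{\ecc}{ecc}
\newcommand{\dist}{\Delta}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\lo}{w^-}
\newcommand{\hi}{w^+}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}

\begin{document}

\title{Tight Bounds for Group-Strategyproof Obnoxious\\ Facility Location with Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic mechanisms for placing $k$ obnoxious facilities among $n$ agents with public locations. Each agent privately dislikes some of the facilities, and wants the nearest of these to be far away. Li, Plaxton, and Sinha gave a weakly group-strategyproof mechanism for the path that maximizes social welfare when $k\le 3$, and conjectured that it does so for every $k$. We prove this conjecture, and we replace the exponential search in their mechanism by one minimum cut computation. We also settle their other two open problems. For the utilitarian objective and $k\ge2$, the best approximation ratio of a strongly group-strategyproof mechanism on the path or cycle is exactly $2$. For the egalitarian objective and $k\ge2$, the best ratio of a weakly group-strategyproof mechanism on the path or cycle is $\Theta(n)$; the previous lower bound was $\Omega(\sqrt n)$. On the square, the corresponding ratios are $4\sqrt2-4$ (for $k\ge4$) and $\Theta(\sqrt n)$ (for $k\ge 2$). Finally, on the path with $k\ge2$, resisting coalitions of just two agents forces an egalitarian ratio of $\Omega(\sqrt{\log n/\log\log n})$, although ratio $1$ is attainable against single agents.
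\end{abstract}

\section{Introduction}

In the facility location game of Procaccia and Tennenholtz~\cite{PT}, a planner chooses where to build on the basis of reports from self-interested agents, and cannot use payments to keep the reports honest. Cheng et al.~\cite{CYZ} introduced the obnoxious version of the game, where agents prefer the facility to be distant.

Three incentive requirements are commonly imposed. A mechanism is strategyproof (SP) if no single agent can profit from a false report. It is weakly group-strategyproof (WGSP) if no coalition has a joint report from which all of its members profit. It is strongly group-strategyproof (SGSP) if no coalition has a joint report from which one member profits and none suffers. The basic question is how much welfare each requirement costs.

Li, Plaxton, and Sinha~\cite{LPS} posed this question for several obnoxious facilities about which the agents disagree. In their dichotomous obnoxious facility location game, the agent locations are public, each agent has a private set of disliked facilities, and the welfare of an agent is the distance to the nearest facility in that set. The planner is either utilitarian, and maximizes the sum of the welfares, or egalitarian, and maximizes the smallest welfare. A mechanism that is optimal for the first objective is called efficient.

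Li et al.\ left three questions open for the path. First, their WGSP mechanism picks the best way to put each facility at an endpoint. They proved it efficient for up to three facilities, and conjectured that it is efficient for any number. Second, for two or more facilities, they placed the best utilitarian ratio of an SGSP mechanism between $5/3$ and $2$. Third, they placed the best egalitarian ratio of a WGSP mechanism between $\Omega(\sqrt n)$ and $O(n)$. In this paper, we answer all three questions.

\subsection{Our contributions}

All mechanisms in this paper are deterministic. We write $n$ for the number of agents and $k$ for the number of facilities.

In Section~\ref{sec:rounding}, we show that on the path, some solution of maximum social welfare uses only the two endpoints. The proof rounds all facilities at one random threshold, which lowers the expected welfare of no agent. We also show that the best endpoint solution is given by a minimum cut.

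In Section~\ref{sec:efficient}, we deduce our main result: for every $k$, the path admits an efficient WGSP mechanism that runs in time polynomial in $n$ and $k$ (Theorem~\ref{thm:main}). The earlier implementation takes $O(nk2^k)$ time, and the best ratio previously known for $k>3$ was $2$. The result does not carry over to the other two settings of~\cite{LPS}: for $k\ge2$, no efficient mechanism on the cycle or the square is even SP. We then prove that the best SGSP ratio is $2$ on the path and cycle for $k\ge2$, and is $4\sqrt2-4\approx1.657$ on the square for $k\ge4$.

In Section~\ref{sec:egalitarian}, we treat the egalitarian objective in an arbitrary compact connected metric space. One facility can be placed optimally by a WGSP mechanism. For WGSP mechanisms with $k\ge2$, and for SGSP mechanisms with $k\ge1$, we determine the best ratio to within a factor of $32$ (Theorem~\ref{thm:egal}). It is $\Theta(n)$ on the path and cycle, and $\Theta(\sqrt n)$ on the square. Our most involved argument shows that on the path with $k\ge2$, a constant ratio is impossible even if only coalitions of size at most two must be deterred (Theorem~\ref{thm:pairs}).

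Table~\ref{tab:results} lists the tight bounds. Li et al.\ showed that on the path, the best SGSP utilitarian ratio for $k=1$ is $5/3$ and the best SP egalitarian ratio is $1$. Thus the best ratio on the path is now known for all three incentive requirements and every $k$: exactly for the utilitarian objective, and up to a constant factor for the egalitarian objective.

\begin{table}[ht]
\centering
\small
\caption{Best achievable approximation ratios. A dash indicates that~\cite{LPS} gives no bound.}
\label{tab:results}
\vspace{3pt}
\begin{tabular}{lllll}
\toprule
Setting & Property & Facilities & Li et al.~\cite{LPS} & This paper\\
\midrule
\multicolumn{5}{l}{\emph{Utilitarian}}\\
path & SP, WGSP & $k\ge4$ & $[1,2]$ & $1$\\
path & SGSP & $k\ge2$ & $[5/3,2]$ & $2$\\
cycle & SGSP & $k\ge2$ & $[1,2]$ & $2$\\
square & SGSP & $k\ge4$ & $[1,2]$ & $4\sqrt2-4$\\
\midrule
\multicolumn{5}{l}{\emph{Egalitarian}}\\
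path, cycle & WGSP, SGSP & $k\ge2$ & $\Omega(\sqrt n)$, $O(n)$ & $\Theta(n)$\\
path, cycle & WGSP & $k=1$ & $O(n)$ & $1$\\
path, cycle & SGSP & $k=1$ & $O(n)$ & $\Theta(n)$\\
square & WGSP, SGSP & $k\ge2$ & -- & $\Theta(\sqrt n)$\\
square & WGSP & $k=1$ & -- & $1$\\
square & SGSP & $k=1$ & -- & $\Theta(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Chan et al.~\cite{Survey} survey mechanism design for facility location. Serafino and Ventre~\cite{SV} studied agents who each want a subset of two facilities. Chen et al.~\cite{Chen} and Li, Lu, Yao, and Zhang~\cite{LLYZ} measured the cost of such an agent by the nearest wanted facility, and Anastasiadis and Deligkas~\cite{AD} allowed both likes and dislikes. More recently, Kanellopoulos and Voudouris~\cite{KV} and Han et al.~\cite{HLF} considered two obnoxious facilities with optional preferences. There the locations are private, the preferences are public, and welfare is a sum of distances, so their bounds are incomparable to ours. Coalitions of size two were studied in social choice by Serizawa~\cite{Serizawa}.

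The closest work is~\cite{LPS}, and we know of no later improvement to its bounds. Our mechanisms are those of~\cite{LPS} or direct generalizations of them; what is new is their analysis, the polynomial-time implementation, and the lower bounds. Two devices in our lower bounds also come from that paper. Its $5/3$ bound lets indifferent agents join a coalition at no cost, and its $\Omega(\sqrt n)$ bound uses two groups that each push away the facility disliked by the other.

Rounding all coordinates at a common random threshold is a standard technique~\cite{Lovasz,BTV}. Our cut network is an instance of the construction of Rhys~\cite{Rhys} and Picard~\cite{Picard} for selection problems.

\section{Preliminaries}

Agents and facilities lie in a compact connected metric space $(X,\dist)$ of diameter $D>0$. The \emph{path} is $[0,1]$. The \emph{cycle} is the circle of circumference $1$, identified with $[0,1)$, under the shorter-arc distance. The \emph{square} is $[0,1]^2$ under the Euclidean distance. We write $\ecc(x)=\max_{y\in X}\dist(x,y)$. The triangle inequality gives $\ecc(x)\ge D/2$. By connectedness, $\dist(x,\cdot)$ takes every value in $[0,\ecc(x)]$.

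We follow the notation of~\cite{LPS}. An \emph{instance} is a tuple $I=(n,k,\bx,\ba)$, where agent $i$ is located at $x_i\in X$ and dislikes the set $a_i\subseteq\{F_1,\dots,F_k\}$. Agent $i$ is \emph{indifferent} if $a_i=\emptyset$. A \emph{solution} $\by\in X^k$ builds $F_j$ at $y_j$; facilities may share a location. The \emph{welfare} of agent $i$ is
\[
w(I,i,\by)=\min_{F_j\in a_i}\dist(x_i,y_j)
\]
if $a_i\ne\emptyset$, and is $\ecc(x_i)$ otherwise. The sum and the minimum of the welfares are denoted $\SW(I,\by)$ and $\MW(I,\by)$. A \emph{mechanism} $M$ maps each instance to a solution.

\begin{definition}
Let $\alpha\ge1$. A mechanism $M$ is \emph{$\alpha$-efficient} if $\alpha\SW(I,M(I))\ge\SW(I,\by)$ for all $I$ and $\by$. It is \emph{$\alpha$-egalitarian} if the same holds with $\MW$ in place of $\SW$. We omit $\alpha$ when it is $1$.
\end{definition}

Our utilitarian bounds concern a fixed $k$ and all $n$. Our egalitarian bounds concern a fixed $k$ and a fixed $n$.

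A \emph{deviation} of a non-empty coalition $C\subseteq[n]$ consists of a true instance $I$ and a reported instance $I'$ that differ only in the sets $a_i$ with $i\in C$. Some members of $C$ may report truthfully. Agent $i$ \emph{gains} if $w(I,i,M(I'))>w(I,i,M(I))$, and \emph{loses} if the reverse strict inequality holds.

\begin{definition}
A mechanism is \emph{$c$-WGSP} if no coalition of at most $c$ agents has a deviation in which all of its members gain. It is \emph{SP} if it is $1$-WGSP, and \emph{WGSP} if it is $c$-WGSP for all $c$.
\end{definition}

\begin{definition}
A mechanism is \emph{SGSP} if no coalition has a deviation in which some member gains and no member loses.
\end{definition}

SGSP implies WGSP, and a mechanism that ignores $\ba$ is SGSP.

\section{Threshold Rounding}
\label{sec:rounding}

In this section, $X$ is the path. We call a solution \emph{binary} if it belongs to $\{0,1\}^k$. Let $\lo_i=\min(x_i,1-x_i)$ and $\hi_i=\max(x_i,1-x_i)$. The \emph{far endpoint} of agent $i$ is $1$ if $x_i\le1/2$, and is $0$ otherwise. A binary solution \emph{satisfies} agent $i$ if it builds every facility in $a_i$ at the far endpoint of $i$; this holds vacuously if $a_i=\emptyset$. Under a binary solution, agent $i$ has welfare $\hi_i$ if satisfied, and $\lo_i$ otherwise.

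For a solution $\by$ and a threshold $\theta\in[0,1)$, define the binary solution $\by^\theta$ by setting $y^\theta_j=1$ if and only if $y_j>\theta$.

\begin{lemma}
\label{lem:round}
If $\theta$ is uniform in $[0,1)$, then $\mathbb{E}[w(I,i,\by^\theta)]\ge w(I,i,\by)$ for every instance $I$, solution $\by$, and agent $i$.
\end{lemma}
\begin{proof}
The claim is trivial if $a_i=\emptyset$. Otherwise, we consider two cases.

Case~1: $x_i\le1/2$. Let $u=\min_{F_j\in a_i}y_j$. Agent $i$ is satisfied exactly when $\theta<u$. Hence its welfare is $1-x_i$ if $\theta<u$, and is $x_i$ otherwise.

Case~2: $x_i>1/2$. Let $u=\max_{F_j\in a_i}y_j$. Agent $i$ is satisfied exactly when $\theta\ge u$. Again its welfare is $1-x_i$ if $\theta<u$, and is $x_i$ otherwise.

In both cases,
\[
\mathbb{E}[w(I,i,\by^\theta)]=u(1-x_i)+(1-u)x_i\ge|u(1-x_i)-(1-u)x_i|=|u-x_i|.
\]
Since $\by$ builds a facility of $a_i$ at $u$, we have $|u-x_i|\ge w(I,i,\by)$.
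\end{proof}

Summing over the agents shows that for every $\by$, some $\by^\theta$ has social welfare at least that of $\by$. This proves the following theorem.

\begin{theorem}
\label{thm:binary}
Every instance on the path has a binary solution that maximizes the social welfare over $[0,1]^k$.
\end{theorem}

Next we show how to find such a solution without enumerating $\{0,1\}^k$.

\begin{lemma}
\label{lem:cut}
The lexicographically least binary solution of maximum social welfare can be found by one maximum flow computation in a network with $n+k+2$ nodes and at most $n+nk$ arcs.
\end{lemma}
\begin{proof}
The nodes are a source $s$, a sink $t$, the agents, and the facilities. If $x_i\le1/2$, we add an arc $(s,i)$ of capacity $\hi_i-\lo_i$, and an arc $(i,F_j)$ of infinite capacity for each $F_j\in a_i$. If $x_i>1/2$, we add an arc $(i,t)$ of capacity $\hi_i-\lo_i$, and an arc $(F_j,i)$ of infinite capacity for each $F_j\in a_i$.

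An $s$--$t$ cut induces the binary solution in which $y_j=1$ if and only if $F_j$ is on the source side. Fix a binary solution $\by$, and consider the cuts that induce it. The side of each agent can be chosen independently. The least possible contribution of agent $i$ to the capacity is $0$ if $\by$ satisfies $i$, and is $\hi_i-\lo_i$ otherwise. So the cheapest cut inducing $\by$ has capacity $\sum_i\hi_i-\SW(I,\by)$. It follows that the optimal binary solutions are exactly those induced by minimum cuts.

The nodes reachable from $s$ in the residual network of a maximum flow form the source side of a minimum cut, and they lie on the source side of every minimum cut. The solution induced by this cut is therefore coordinatewise, and hence lexicographically, least among the optimal binary solutions.
\end{proof}

\section{Efficient Mechanisms}
\label{sec:efficient}

We begin with a lower bound for SGSP mechanisms that we apply in all three settings. For $\bc=(c_1,\dots,c_\ell)\in X^\ell$, define
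\[
\Lambda(\bc)=\max_{p\in X}\sum_{s\in[\ell]}\dist(c_s,p)
\qquad\text{and}\qquad
\kappa(\bc)=\frac{\sum_{s\in[\ell]}\ecc(c_s)}{\Lambda(\bc)}.
\]

\begin{lemma}
\label{lem:sgsp}
Let $M$ be an SGSP $\alpha$-efficient mechanism for $k$ facilities, and let $\bc\in X^\ell$ with $\ell\le k$. Then $\alpha\ge\kappa(\bc)$.
\end{lemma}
\begin{proof}
Let $m$ be a positive integer. At each $c_s$ we place $m$ \emph{passive} agents and $\ell$ \emph{sentinels}, where sentinel $(s,j)$ dislikes $\{F_j\}$ for $j\in[\ell]$. Let $I$ be the instance in which all passive agents are indifferent, and let $\by=M(I)$.

For a uniformly random permutation $\pi$ of $[\ell]$, the expected value of $\sum_s\dist(c_s,y_{\pi(s)})$ is $\frac1\ell\sum_{j\in[\ell]}\sum_s\dist(c_s,y_j)\le\Lambda(\bc)$. Fix a $\pi$ for which the sum is at most $\Lambda(\bc)$. Let $I'$ be obtained from $I$ by letting the passive agents of each $c_s$ report $\{F_{\pi(s)}\}$, and let $\by'=M(I')$.

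We have $\dist(c_s,y'_j)\le\dist(c_s,y_j)$ for all $s,j\in[\ell]$. Otherwise, sentinel $(s,j)$ and the passive agents form a coalition whose deviation from $I$ to $I'$ benefits the sentinel and harms no member. Hence
\[
\SW(I',\by')\le m\Lambda(\bc)+\ell^2D.
\]
On the other hand, building each $F_{\pi(s)}$ at a point farthest from $c_s$ yields social welfare at least $m\sum_s\ecc(c_s)$ in $I'$. Letting $m$ tend to infinity gives $\alpha\ge\kappa(\bc)$.
\end{proof}

\subsection{The unit interval}

The following mechanism has the same output as Mechanism~2 of~\cite{LPS}.

\begin{mechanism}
\label{mech:cut}
Given a reported instance, use Lemma~\ref{lem:cut} to compute the lexicographically least binary solution of maximum social welfare, and output it.
\end{mechanism}

\begin{theorem}
\label{thm:main}
On the path, Mechanism~\ref{mech:cut} is efficient and WGSP for every $k$, and it runs in time polynomial in $n$ and $k$.
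\end{theorem}
\begin{proof}
Efficiency follows from Theorem~\ref{thm:binary}, and the time bound follows from Lemma~\ref{lem:cut}. The WGSP property is due to Li et al.; we include a short proof.

Suppose that all members of a coalition $C$ gain in a deviation from $I$ to $I'$, and let $\by$ and $\by'$ be the respective outputs. Each $i\in C$ has true welfare $\lo_i$ under $\by$ and $\hi_i$ under $\by'$. The reported welfare of $i$ under either solution lies in $\{\lo_i,\hi_i\}$, so
\[
w(I',i,\by')-w(I',i,\by)\le w(I,i,\by')-w(I,i,\by).
\]
For $i\notin C$, this holds with equality. Summing, and using the optimality of both outputs, we get
\[
0\le\SW(I',\by')-\SW(I',\by)\le\SW(I,\by')-\SW(I,\by)\le0.
\]
Thus $\by$ and $\by'$ are both optimal for both instances. The tie-breaking rule then forces $\by=\by'$, a contradiction.
\end{proof}

Since Lemma~\ref{lem:round} holds agent by agent, Theorem~\ref{thm:main} extends to the objective $\sum_if_i(w(I,i,\by))$ for any public nondecreasing convex functions $f_i$. Jensen's inequality gives the analogue of Theorem~\ref{thm:binary}, and the other two proofs apply with $f_i(\lo_i)$ and $f_i(\hi_i)$ in place of $\lo_i$ and $\hi_i$.

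We turn to SGSP mechanisms. Li et al.~\cite{LPS} showed that for every $k$, building all facilities at the endpoint with the larger total distance to the agents is SGSP and $2$-efficient.

\begin{theorem}
\label{thm:sgsp-path}
On the path with $k\ge2$, the least $\alpha$ for which an SGSP $\alpha$-efficient mechanism exists is $2$.
\end{theorem}
\begin{proof}
For $\bc=(0,1)$, we have $\Lambda(\bc)=1$ and $\kappa(\bc)=2$. Apply Lemma~\ref{lem:sgsp}.
\end{proof}

\subsection{The cycle}

We first show that Theorem~\ref{thm:main} has no analogue on the cycle.

\begin{theorem}
\label{thm:no-cycle}
On the cycle with $k\ge2$, no efficient mechanism is SP.
\end{theorem}
\begin{proof}
Scale the circumference to $12$. Three agents at each of $2$, $6$, and $10$, and one agent at $5$, dislike $\{F_1\}$. Two agents at $7$ dislike $\{F_2\}$. A final agent $i$ at $0$ dislikes $\{F_1,F_2\}$, and reports either this set or $\{F_1\}$.

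The nine agents at $2$, $6$, and $10$ have total welfare $30-3d$, where $d$ is the distance from $y_1$ to $\{0,4,8\}$. The rest of the social welfare is $2$-Lipschitz in $y_1$. The agents at $7$ have total welfare $12-2\dist(y_2,1)$, and the rest is $1$-Lipschitz in $y_2$. So under either report, every efficient solution has $y_1\in\{0,4,8\}$ and $y_2=1$.

For $y_1=0,4,8$, the total reported welfare of agent $i$ and the agent at $5$ is $5,2,4$ if $i$ is truthful, and $5,5,7$ if $i$ lies. Thus the lie moves $F_1$ from $0$ to $8$, and raises the true welfare of $i$ from $0$ to $1$.
\end{proof}

For every $k$, Li et al.~\cite{LPS} gave an SGSP $2$-efficient mechanism for the cycle. It is optimal when $k\ge2$.

\begin{theorem}
\label{thm:sgsp-cycle}
On the cycle with $k\ge2$, the least $\alpha$ for which an SGSP $\alpha$-efficient mechanism exists is $2$.
\end{theorem}
\begin{proof}
For $\bc=(0,1/2)$, we have $\Lambda(\bc)=1/2$ and $\kappa(\bc)=2$. Apply Lemma~\ref{lem:sgsp}.
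\end{proof}

\subsection{The unit square}

\begin{theorem}
\label{thm:no-square}
On the square with $k\ge2$, no efficient mechanism is SP.
\end{theorem}
\begin{proof}
Place $m$ agents who dislike $\{F_1\}$ at each of $(1,0)$ and $(0,1)$, and $m$ agents who dislike $\{F_2\}$ at $(0,1)$. One more agent, at $(0.9,0.9)$, dislikes $\{F_1\}$. A final agent $i$ at $(0,0)$ dislikes $\{F_1,F_2\}$, and reports either this set or $\{F_1\}$.

The reported social welfare has the form $mG(y_1,y_2)+L(y_1,y_2)$, where $L$ accounts for the last two agents. The maximizers of $G$ have $y_2=(1,0)$ and $y_1\in\{(0,0),(1,1)\}$. Indeed, the square lies within the ellipse with foci $(1,0)$ and $(0,1)$ that passes through these two corners, and touches it nowhere else. As $m\to\infty$, every limit point of efficient solutions maximizes $G$, and maximizes $L$ among the maximizers of $G$.

At the maximizer with $y_1=(0,0)$, we have $L=0.9\sqrt2$. At the one with $y_1=(1,1)$, we have $L=1+0.1\sqrt2<0.9\sqrt2$ if $i$ is truthful, and $L=1.1\sqrt2$ if $i$ lies. Hence the true welfare of $i$ tends to $0$ under the truthful report and to $1$ under the lie. So $i$ gains for large $m$.
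\end{proof}

The next mechanism is Mechanism~6 of~\cite{LPS}, where it is shown to be $2$-efficient. We determine its exact ratio for $k\ge4$.

\begin{mechanism}
\label{mech:corner}
Build every facility at a corner $q$ that maximizes $\sum_i\dist(x_i,q)$, with ties broken by a fixed order.
\end{mechanism}

\begin{theorem}
\label{thm:sgsp-square}
On the square, Mechanism~\ref{mech:corner} is SGSP and $(4\sqrt2-4)$-efficient for every $k$. For $k\ge4$, no SGSP mechanism has a smaller ratio.
\end{theorem}
\begin{proof}
The mechanism ignores $\ba$, so it is SGSP. Let $x$ be a point of the square, let $c$ be a corner farthest from $x$, and let $c'$ and $c''$ be the corners adjacent to $c$. Ptolemy's inequality gives
\[
\dist(x,c)\dist(c',c'')\le\dist(x,c')\dist(c,c'')+\dist(x,c'')\dist(c,c'),
\]
that is, $\sqrt2\ecc(x)\le\dist(x,c')+\dist(x,c'')$. So the distances from $x$ to the four corners sum to at least $(1+\sqrt2)\ecc(x)$. Averaging over the corners, the social welfare of the mechanism is at least
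\[
\sum_i\dist(x_i,q)\ge\frac{1+\sqrt2}{4}\sum_i\ecc(x_i).
\]
The optimum is at most $\sum_i\ecc(x_i)$, and $4/(1+\sqrt2)=4\sqrt2-4$.

For the lower bound, let $\bc$ list the four corners. The sum of the distances to them is convex, so it is maximized at a corner. Thus $\Lambda(\bc)=2+\sqrt2$ and $\kappa(\bc)=4\sqrt2/(2+\sqrt2)=4\sqrt2-4$. Apply Lemma~\ref{lem:sgsp}.
\end{proof}

\section{Egalitarian Mechanisms}
\label{sec:egalitarian}

We start with results that hold in every compact connected space $X$. For a set $H$ of agents, let $\varphi_H(y)=\min_{i\in H}\dist(x_i,y)$, with $\varphi_\emptyset=\infty$. Fix a total order on $X$ under which every non-empty closed set has a least element. Any well-ordering has this property, and so does the lexicographic order in our three settings. Li et al.\ proved that versions of the following mechanism for these settings are SP.

\begin{mechanism}
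\label{mech:single}
Given a reported instance with $k=1$, let $H$ be the set of agents who report $\{F_1\}$. Build $F_1$ at the least maximizer of $\varphi_H$.
\end{mechanism}

\begin{theorem}
\label{thm:single}
For $k=1$, Mechanism~\ref{mech:single} is egalitarian and WGSP.
\end{theorem}
\begin{proof}
The welfare of an indifferent agent is constant, so the mechanism is egalitarian. Suppose that all members of $C$ gain in a deviation that changes $H$ to $H'$ and the output from $y$ to $y'$. Indifferent agents cannot gain, so $C\subseteq H$ and $H\setminus C\subseteq H'\subseteq H$.

Let $v=\varphi_H(y)$. Each $i\in C$ has $\dist(x_i,y')>\dist(x_i,y)\ge v$. Also $\varphi_{H'}(y')\ge\varphi_{H'}(y)\ge v$. Hence $\varphi_H(y')\ge v$, and equality holds because $y$ maximizes $\varphi_H$. An agent of $H$ at distance exactly $v$ from $y'$ is not in $C$, so it is in $H'$. Hence $\varphi_{H'}(y')=\varphi_{H'}(y)=v$. Now $y$ and $y'$ both maximize both $\varphi_H$ and $\varphi_{H'}$, so $y=y'$, a contradiction.
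\end{proof}

We say that $\bx$ is a \emph{$\rho$-cover} if every point of $X$ is within distance $\rho$ of some $x_i$. Let $\rho_n$ be the least $\rho$ for which a $\rho$-cover with $n$ agents exists. It is attained by compactness, and is positive because $X$ is infinite. The next mechanism generalizes the SGSP egalitarian mechanisms of~\cite{LPS}.

\begin{mechanism}
\label{mech:oblivious}
Build every facility at the least maximizer of $\varphi_{[n]}$.
\end{mechanism}

The two lemmas below show that this mechanism is nearly optimal. Both proofs first observe the output when all agents make the same report. They then choose true preferences that force the facilities into a small region far from that output.

\begin{lemma}
\label{lem:swap}
Let $k\ge2$, let $\bx$ be a $\rho$-cover, and let $\rho\le r\le D/32$. If $M$ is $\alpha$-egalitarian with $\alpha<r/\rho$, then some coalition has a deviation in which all of its members gain. The deviation has location profile $\bx$, and the coalition lies in the union of two open balls of radius $r$.
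\end{lemma}
\begin{proof}
Let $I'$ be the instance in which every agent reports $\{F_1,F_2\}$, and let $\bz=M(I')$. Choose $u$ with $\ecc(u)=D$. One of the three numbers $0$, $D/2$, and $D$ differs by at least $D/4$ from both $\dist(u,z_1)$ and $\dist(u,z_2)$. Let $p$ be a point at that distance from $u$. Then $\dist(p,z_j)\ge D/4\ge8r$ for $j\in\{1,2\}$. Choose $q$ with $\dist(p,q)=2r$.

Let $P$ and $Q$ be the sets of agents at distance less than $r$ from $p$ and $q$, respectively. These sets are disjoint. In the true instance $I$, the agents in $P$ dislike $\{F_2\}$, the agents in $Q$ dislike $\{F_1\}$, and all other agents dislike $\{F_1,F_2\}$. Building $F_1$ at $p$ and $F_2$ at $q$ gives every agent welfare at least $r$. So $\by=M(I)$ satisfies $\MW(I,\by)\ge r/\alpha>\rho$.

Some agent is within distance $\rho$ of $y_1$. That agent cannot dislike $F_1$, so it belongs to $P$. Hence $P\ne\emptyset$ and $\dist(y_1,p)<r+\rho\le2r$. Likewise, $\dist(y_2,q)<2r$. The triangle inequality now gives
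\begin{align*}
\dist(x_i,y_2)&<5r<7r<\dist(x_i,z_2)&&\text{for all $i\in P$,}\\
\dist(x_i,y_1)&<5r<\dist(x_i,z_1)&&\text{for all $i\in Q$.}
\end{align*}
Thus every member of $P\cup Q$ gains in the deviation from $I$ to $I'$.
\end{proof}

\begin{lemma}
\label{lem:single-sgsp}
Let $k=1$, let $\bx$ be a $\rho$-cover, and let $\rho\le r\le D/32$. If $M$ is $\alpha$-egalitarian with $\alpha<r/\rho$, then $M$ is not SGSP.
\end{lemma}
\begin{proof}
Let $z$ be the output when every agent reports $\{F_1\}$. Choose $p$ with $\dist(p,z)\ge D/2\ge16r$, and $q$ with $\dist(p,q)=2r$. In the true instance, the set $P$ of agents at distance less than $r$ from $p$ is indifferent, and all other agents dislike $\{F_1\}$. Building at $p$ gives minimum welfare at least $r$. As in the previous proof, the truthful output $y$ satisfies $\dist(y,p)<2r$.

Let $h$ be an agent within distance $\rho$ of $q$. Then $r\le\dist(x_h,p)\le3r$, so $h$ dislikes $F_1$, and $\dist(x_h,y)<5r<13r\le\dist(x_h,z)$. If all members of $P\cup\{h\}$ report $\{F_1\}$, then $h$ gains and no member loses.
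\end{proof}

\begin{theorem}
\label{thm:egal}
Let $X$ be a compact connected metric space of diameter $D>0$, and let there be $n$ agents. Mechanism~\ref{mech:oblivious} is SGSP and $(D/\rho_n)$-egalitarian for every $k$. Conversely, if an $\alpha$-egalitarian mechanism is WGSP with $k\ge2$, or SGSP with $k\ge1$, then $\alpha\ge D/(32\rho_n)$.
\end{theorem}
\begin{proof}
Mechanism~\ref{mech:oblivious} ignores $\ba$. It gives every agent welfare at least $\max_y\varphi_{[n]}(y)\ge\rho_n$, and no welfare exceeds $D$. The lower bound is trivial if $\rho_n>D/32$. Otherwise, apply Lemma~\ref{lem:swap} or Lemma~\ref{lem:single-sgsp} to a $\rho_n$-cover with $r=D/32$.
\end{proof}

\subsection{The unit interval}

On the path, $D=1$ and $\rho_n=1/(2n)$. Theorem~\ref{thm:egal} therefore closes the gap left in~\cite{LPS}.

\begin{theorem}
\label{thm:egal-path}
On the path, the best egalitarian ratio lies between $n/16$ and $2n$, both for WGSP mechanisms with $k\ge2$ and for SGSP mechanisms with $k\ge1$.
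\end{theorem}

The coalition in this lower bound may contain a constant fraction of the agents. For smaller coalitions, Lemma~\ref{lem:swap} gives a proportional bound. If $k\ge2$ and $b$ is an integer with $1\le b\le n/16$, then every $2b$-WGSP $\alpha$-egalitarian mechanism has $\alpha\ge b$. To see this, take $x_i=(2i-1)/(2n)$, $\rho=1/(2n)$, and $r=b\rho$; each of the two balls then contains at most $b$ agents.

This says nothing when $b=1$. Since SP egalitarian mechanisms exist~\cite{LPS}, one might hope to deter pairs at the cost of a constant factor. The next theorem rules this out. Its proof makes each facility move toward the other many times, and then finds two moves that a pair of agents can undo simultaneously.

\begin{theorem}
\label{thm:pairs}
Let $k\ge2$, let $B\ge2$ be an integer, and let $n>6B^{2B^2+3}$. On the path, every $2$-WGSP $\alpha$-egalitarian mechanism for $n$ agents has $\alpha\ge B$. Consequently, $\alpha=\Omega(\sqrt{\log n/\log\log n})$.
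\end{theorem}
\begin{proof}
Suppose that $M$ is $2$-WGSP and $\alpha$-egalitarian with $\alpha<B$. Let
\[
N=n-1,\qquad m=2B^2,\qquad K=B^2-1,\qquad W=B^{m+3}.
\]
Then $N\ge6W$. Scale the path to $[0,N]$, place one agent at each integer, and name each agent by its location.

Let $p_0=2W$. For $0\le i\le m$, let $p_{i+1}=p_i+B^{i+2}$, and let $P_i$ be the open interval $(p_i,p_{i+1})$. All of these intervals lie in $(2W,3W)$. For $i\ge1$, the \emph{markers} of $P_i$ are the $K$ agents $p_i+\ell B^i$ with $1\le\ell\le K$. They divide $P_i$ into pieces of length $B^i$.

List the agents of $P_0,P_1,\dots,P_m$ as $\xi_1,\xi_2,\dots$, one interval after another, with the markers of each interval listed after its other agents. Let $s_i$ be the number of agents in $P_0\cup\dots\cup P_i$. For $i\in[m]$, let $J_i=\{s_i-K,\dots,s_i\}$. The sets $J_i$ are pairwise disjoint intervals of integers contained in $[s_0,s_m]$.

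For integers $s,t\in[s_0,s_m]$, define the instance $I(s,t)$ as follows. Agents $\xi_1,\dots,\xi_s$ dislike $\{F_2\}$, agents $N-\xi_1,\dots,N-\xi_t$ dislike $\{F_1\}$, and all other agents dislike $\{F_1,F_2\}$. Let $M$ build $F_1$ at $u(s,t)$ and $F_2$ at $N-v(s,t)$ on this instance. Reflecting the path and exchanging the two facilities exchanges the roles of $(s,u)$ and $(t,v)$. So it suffices to prove the next two claims for $u$.

\medskip
Claim~1: Both $u(s,t)$ and $v(s,t)$ lie in $(2W,3W)$. Moreover, for all $i\in[m]$,
\[
u(s_i-K,t)<p_i<u(s_i,t)\qquad\text{and}\qquad v(s,s_i-K)<p_i<v(s,s_i).
\]

Proof: Fix $s$ and $t$. Let $\varphi(y)$ be the distance from $y$ to the nearest agent who dislikes $F_1$ in $I(s,t)$. Let $R=\max_y\varphi(y)$ and $G=\{y:\varphi(y)>R/B\}$. No agent in $P_0$ dislikes $F_1$, and every agent $p_i$ does, so $B^2/2\le R\le W$. Outside the intervals $P_i$, we have $\varphi\le1/2$. Hence $G$ is a non-empty subset of $(2W,3W)$. We can say more for two kinds of values of $s$.
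\begin{itemize}
\item If $s=s_i$, then $R=B^{i+2}/2$, and $\varphi\le B^{i+1}/2$ outside $P_i$. Hence $G\subseteq P_i$.
\item If $s=s_i-K$, then the markers of $P_i$ still dislike $F_1$. So $R=B^{i+1}/2$, and $\varphi\le B^i/2$ outside $P_{i-1}$. Hence $G\subseteq P_{i-1}$.
\end{itemize}
It remains to show that $u(s,t)$ lies in the convex hull of $G$.

Suppose that $u(s,t)$ is to the right of every point of $G$; in particular, $u(s,t)>2W$. Change the sets of agents $0,1,\dots,W$ from $\{F_1,F_2\}$ to $\{F_1\}$, one agent at a time. Consider a step that changes agent $x$ and moves $F_1$ from $y>2W$ to $y'$. In the new instance, agent $x$ could report its old set, so the SP property gives $|y'-x|\ge y-x>W$. As $x\le W$ and $y'\ge0$, this implies $y'\ge y$. By induction, $F_1$ is still to the right of every point of $G$ in the final instance.

The function $\varphi$ is unchanged in the final instance, and no agent in $[0,W]$ dislikes $F_2$. Building $F_1$ at a maximizer of $\varphi$ and $F_2$ at $0$ thus gives minimum welfare at least $R$. So $M$ must build $F_1$ at a point where $\varphi\ge R/\alpha>R/B$, that is, in $G$. This is a contradiction.

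If instead $u(s,t)$ is to the left of every point of $G$, then $u(s,t)<3W<N-2W$. The same argument applies with agents $N-W,\dots,N$. This proves Claim~1.

\medskip
Claim~2: The function $u(s,t)$ is nonincreasing in $t$, and $v(s,t)$ is nonincreasing in $s$.

Proof: Let $t>s_0$. In $I(s,t)$, agent $N-\xi_t$ dislikes only $F_1$, and can produce $I(s,t-1)$ by reporting $\{F_1,F_2\}$. This agent is to the right of $N-3W\ge3W$. By Claim~1, it is to the right of both $u(s,t)$ and $u(s,t-1)$. The SP property gives $u(s,t)\le u(s,t-1)$. This proves Claim~2.

\medskip
For $i,j\in[m]$, define
\[
\sigma_i(t)=\min\{s\in J_i:u(s,t)>p_i\},\qquad
\tau_j(s)=\min\{t\in J_j:v(s,t)>p_j\}.
\]
By Claim~1, $\sigma_i$ is well defined, and takes values among the $K$ largest elements of $J_i$. By Claim~2, it is nondecreasing. Hence $\sigma_i$ is non-constant on at most $K-1$ of the sets $J_1,\dots,J_m$. The same holds for each $\tau_j$. Since $2m(K-1)<m^2$, there is a pair $(i,j)$ such that $\sigma_i$ has a constant value $\sigma$ on $J_j$, and $\tau_j$ has a constant value $\tau$ on $J_i$.

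We have $\sigma-1,\sigma\in J_i$ and $\tau-1,\tau\in J_j$. The definitions of $\sigma_i$ and $\tau_j$ therefore give
\[
u(\sigma-1,\tau-1)\le p_i<u(\sigma,\tau)\qquad\text{and}\qquad v(\sigma-1,\tau-1)\le p_j<v(\sigma,\tau).
\]
Let $I(\sigma,\tau)$ be the true instance, and let agents $\xi_\sigma$ and $N-\xi_\tau$ both report $\{F_1,F_2\}$. The reported instance is $I(\sigma-1,\tau-1)$. Facility $F_1$ moves strictly to the left, away from agent $N-\xi_\tau$, who dislikes only $F_1$. Facility $F_2$ moves strictly to the right, away from agent $\xi_\sigma$, who dislikes only $F_2$. Both agents gain, contradicting the $2$-WGSP property.

Finally, the largest integer $B$ with $6B^{2B^2+3}<n$ is $\Theta(\sqrt{\log n/\log\log n})$.
\end{proof}

\subsection{The cycle}

On the cycle, $D=1/2$ and $\rho_n=1/(2n)$. Theorem~\ref{thm:egal} specializes as follows.

\begin{theorem}
On the cycle, the best egalitarian ratio lies between $n/32$ and $n$, both for WGSP mechanisms with $k\ge2$ and for SGSP mechanisms with $k\ge1$.
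\end{theorem}

\subsection{The unit square}

\begin{theorem}
On the square, the best egalitarian ratio lies between $\lfloor\sqrt n\rfloor/16$ and $\sqrt{2\pi n}$, both for WGSP mechanisms with $k\ge2$ and for SGSP mechanisms with $k\ge1$.
\end{theorem}
\begin{proof}
Comparing areas gives $n\pi\rho_n^2\ge1$. Placing agents at the cell centers of a $\lfloor\sqrt n\rfloor\times\lfloor\sqrt n\rfloor$ grid, and any remaining agents arbitrarily, gives $\rho_n\le1/(\sqrt2\lfloor\sqrt n\rfloor)$. Apply Theorem~\ref{thm:egal} with $D=\sqrt2$.
\end{proof}

\section{Concluding Remarks}

On the path, weak group-strategyproofness costs a utilitarian planner nothing, for any number of facilities. With at least two facilities, it costs an egalitarian planner a factor of $\Theta(n)$, so ignoring the reports is optimal up to a constant factor.

Several questions remain open. On the cycle and the square, Theorems~\ref{thm:no-cycle} and~\ref{thm:no-square} exclude exact efficiency for $k\ge2$, but we do not know the best SP or WGSP utilitarian ratio. We also do not know the best SGSP utilitarian ratio on the cycle for $k=1$, or on the square for $k\le3$. For $2$-WGSP mechanisms on the path with $k\ge2$, the best egalitarian ratio lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(n)$, and it would be interesting to know whether a polylogarithmic ratio is achievable.

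\end{document}
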